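# A Direct Proof of the Safe Exploration Bound for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that does not know its dynamics needs some assurance that it can get home again. Moldovan and Abbeel (2012) obtain one from a lower bound on the value of a policy under a Bayesian belief: plan with the mean dynamics, and pay a penalty at each step for their uncertainty. Their proof derives the bound from an exact identity, which rests on a uniqueness claim for an undiscounted Bellman equation. We show that neither is needed. One scalar inequality and an induction prove that value iteration in the penalized model, started from zero, never exceeds the value under the belief. The argument allows signed rewards, arbitrary correlations, policies with memory and processes that never terminate. A two-state example shows that the exact identity is false in this generality. We also shorten the proof of the accompanying NP-hardness theorem, using a single cycle with a single action.

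## 1 Introduction

A hiker with an unreliable map does not compute her exact chance of getting back to camp. She plans on the map she has, and subtracts a margin for each doubtful river crossing. If every margin covers the doubt at its own crossing, she expects the margins to cover the whole route, however long it is and however the river levels are related.

The main theorem of Moldovan and Abbeel (2012), their Theorem 2, justifies this reasoning in Markov decision processes (MDPs), and it supplies the safety guarantee of their exploration algorithm. Their proof takes a longer route than the hiker does. It introduces a policy-dependent reward correction meant to reproduce the true value exactly. It then subtracts two Bellman equations and appeals to uniqueness of solutions to conclude that the values agree. Only afterwards is the exact correction replaced by a computable one.

Our main contribution is a proof with no auxiliary correction, no exact identity and no uniqueness or convergence argument in the mean model. It takes three displayed lines. Our second contribution is a counter-example to the identity under the hypotheses of the theorem, so the shorter proof also closes a gap. Third, we give a smaller reduction for their Theorem 1, on NP-hardness. We keep their numbering for both theorems.

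Comparisons between the values of two MDPs are usually called simulation lemmas, after Kearns and Singh (2002). The closest later result we know is the penalized-model bound of Yu et al. (2020). It too passes through an exact identity, and it assumes discounting. Lobel and Parr (2024) obtain tight uniform bounds by tracking the overlap of state distributions, with a discount or a finite horizon. Tarbouriech et al. (2021) treat undiscounted problems in which proper policies exist. None of these assumptions is available here.

Our ingredients are not new. The induction is the classical argument that a nonnegative solution of the Bellman inequality dominates the total reward (Blackwell, 1967), and we give it in full. The scalar inequality is implicit in the last step of Moldovan and Abbeel's proof. Bellman inequalities for posterior quantities also appear in O'Donoghue et al. (2018). The simplification comes from using the scalar inequality first, after which there is no identity left to prove. For hardness, we keep Moldovan and Abbeel's uniform belief over truth assignments. Testing a random assignment with a fixed plan is an idea found in Littman et al. (1998), and Chonev (2017) and Junges et al. (2021) give related reductions for Markov chains with linked transitions.

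## 2 Notation and Assumptions

We use the notation of Moldovan and Abbeel. The sets of states and actions are finite. A *belief* $\beta$ is a joint distribution of a transition measure $P_{s,a,s'}$ and integrable rewards $R_{s,a}$, with means $p:=E_\beta[P]$ and $r:=E_\beta[R]$. The pair $(P,R)$ is drawn once and then stays fixed. We assume no independence, and rewards may have either sign. A row of $P$ may sum to less than one, in which case the process ends with the remaining probability and earns nothing further. Discounting by $\gamma$ is thus the same as using $\gamma P$.

Policies may be randomized and may depend on the history. We write $E^P_{s,\pi}$ for expectation over the trajectory $(S_t,A_t)$ generated by $P$ and $\pi$ from state $s$. The expected total reward is

$$E^P_{s,\pi}[V]=E^P_{s,\pi}\sum_{t=0}^\infty R_{S_t,A_t}:=\lim_{n\to\infty}E^P_{s,\pi}\sum_{t<n}R_{S_t,A_t}.$$

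Suppose $\pi$ is stationary and the values $W_s:=E^P_{s,\pi}[V]$ exist and are finite. Conditioning on the first step gives

$$W_s=\sum_a\pi_{s,a}\Big(R_{s,a}+\sum_{s'}P_{s,a,s'}W_{s'}\Big).\tag{1}$$

One could instead sum along the trajectory before taking the expectation. By monotone convergence, this gives the same value whenever the positive or the negative rewards have finite expected sum. For a stationary policy that condition holds if the series converges almost surely: rewards must then vanish on the reachable recurrent state-action pairs, and the transient pairs have finite expected visit counts.

## 3 Problem formulation

### 3.1 Safety Constraint

The agent leaves a home state $s_0$ under an outbound policy $\pi_o$. At a finite stopping time $T$ it is recalled and switches to a return policy $\pi_r$. Let $B_{s_0}$ indicate that a trajectory visits $s_0$ at some time $t\ge0$. The policy $\pi_o$ is *$\delta$-safe* if some $\pi_r$ satisfies

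$$E_\beta E^P_{s_0,\pi_o}\Big[E^P_{S_T,\pi_r}[B_{s_0}]\Big]\ge\delta.\tag{2}$$

A process that ends before the recall counts as a failure. The usual recall time is geometric, with $\Pr(T=t)=(1-\gamma)\gamma^t$ for $t\ge0$. The constraint cannot be imposed exactly in polynomial time unless P = NP.

**Theorem 1** (Moldovan and Abbeel). *Given $\beta$, $s_0$, $T$ and $\delta$, deciding whether some policy is $\delta$-safe is NP-hard.*

The proof is in the appendix. As in the original reduction, the belief is specified by giving the transitions as functions of independent fair bits.

### 3.2 A Counter-Example to Exact Correction

It is tempting to look for rewards under which the mean model reproduces the value under the belief exactly. Lemma 3 of Moldovan and Abbeel asserts that $r+\sigma^{\beta,\pi}$ does so, where

$$\sigma^{\beta,\pi}_{s,a}:=\sum_{s'}E_\beta\big[(P_{s,a,s'}-p_{s,a,s'})W_{s'}\big].$$

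This can fail even when all values lie in $[0,1]$. Take two states and one action. The belief picks one of the states, $J$, uniformly at random. Every transition leads to $J$, and the reward in state $s$ is $1_{s\ne J}$. Then $W_s=1_{s\ne J}$, so the value under the belief is $1/2$. All entries of $p$ and $r$ equal $1/2$, and

$$\sigma^{\beta,\pi}_s=E_\beta\sum_{s'}\big(1_{s'=J}-\tfrac12\big)1_{s'\ne J}=-\tfrac12.$$

The corrected rewards are all zero, so the corrected model has value $0$.

The step that fails is the claim that $\Delta=p\Delta$ forces $\Delta=0$. Here every constant vector is a solution. The discrepancy is in the safe direction, however, which suggests proving the inequality directly.

## 4 Guaranteed Safety from a One-Step Inequality

We now state the main theorem, in a form that holds at every horizon.

**Theorem 2** (Moldovan and Abbeel). *Suppose that, for each policy $\pi$ and state $s$, we have $0\le E^P_{s,\pi}[V]\le1$ with $\beta$-probability one. Define*

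$$\sigma^\beta_{s,a}:=\sum_{s'}E_\beta\big[\min(0,P_{s,a,s'}-p_{s,a,s'})\big].$$

*Then, for all $\pi$, $s$ and $n\ge0$,*

$$E_\beta E^P_{s,\pi}[V]\ \ge\ E^p_{s,\pi}\sum_{t<n}\big(r_{S_t,A_t}+\sigma^\beta_{S_t,A_t}\big).\tag{3}$$

*In particular, the bound holds for the infinite sum.*

The last assertion is the original statement. Should the right side of (3) have no limit, the bound holds for its upper limit.

The proof is in the appendix, and it uses the hypothesis twice. Since values lie in $[0,1]$, removing probability from a transition costs at most the probability removed, and adding probability costs nothing. Hence $\sigma^\beta$ pays for one step. Since values are nonnegative, (3) holds at $n=0$, and induction does the rest.

For completeness, we recall how Moldovan and Abbeel obtain their safety guarantee from the theorem. Fix $\pi_r$, and let $G_s:=E^P_{s,\pi_r}[B_{s_0}]$ be the return probability in the sampled MDP.

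**Step one: the return trip.** The quantity $G_s$ is the value of $\pi_r$ for the transitions $P\cdot1_{s\ne s_0}$ and rewards $1_{s=s_0}$. In this MDP a reward is collected at most once, so Theorem 2 applies and gives

$$E_\beta[G_s]\ \ge\ v_s:=E^{\,p\cdot1_{s\ne s_0}}_{s,\pi_r}\sum_{t=0}^\infty\big(1_{S_t=s_0}+1_{S_t\ne s_0}\,\sigma^\beta_{S_t,A_t}\big).\tag{4}$$

**Step two: the outbound trip.** For geometric $T$, the left side of (2) is the expected value of $\pi_o$ for the transitions $\gamma P$ and random rewards $(1-\gamma)G_s$. Every policy again has value in $[0,1]$. By Theorem 2 and (4), $\pi_o$ is $\delta$-safe whenever

$$E^{\gamma p}_{s_0,\pi_o}\sum_{t=0}^\infty\big((1-\gamma)v_{S_t}+\gamma\sigma^\beta_{S_t,A_t}\big)\ \ge\ \delta.$$

This is the constraint that their algorithm imposes.

## 5 Example: Grid World

The induction works for any penalty that pays for one step, so it can use special structure. Moldovan and Abbeel observed in their grid world experiments that $\sigma^\beta$ was twice as large as necessary. We can confirm this for the return trip under a deterministic stationary policy.

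At a state $s\ne s_0$, the policy attempts a move to a neighbor $s'$. The terrain determines a bit $X$ with mean $q$. The move succeeds if $X=1$, and otherwise the agent stays at $s$. This gives $\sigma^\beta_{s,a}=-2q(1-q)$. A blocked agent repeats its move forever, so

$$G_s=XG_{s'}\ge G_{s'}-(1-X).$$

Put $w:=E_\beta[G]$. Averaging, multiplying by $q$ and adding $(1-q)w_s$ to both sides yields

$$w_s\ \ge\ -q(1-q)+q\,w_{s'}+(1-q)\,w_s.$$

This is inequality (5) of the appendix with half the penalty. At $s_0$ that inequality reads $1\ge1$. The same induction therefore proves (4) with $\sigma^\beta/2$ in place of $\sigma^\beta$. For a single move leading directly home, with $q>0$, the bound improves from $2q-1$ to the exact return probability $q$.

## 6 Discussion

The proof of Theorem 2 uses less than the theorem assumes:

- For a stationary policy, only that policy's values need to lie in $[0,1]$.
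- The fact that $p$ is the mean of $P$ is never used. Any fixed transition measure will do, provided the penalty is computed relative to it.
- If the values lie in $[0,M]$, the same proof works with the penalty $M\sigma^\beta$.

The counter-example of Section 3.2 concerns only the intermediate lemma of Moldovan and Abbeel. Their theorem stands, as does the safety constraint derived from it.

## Appendix

### Proof of Theorem 1.

Take a 3SAT formula with clauses $C_1,\dots,C_m$ on $k$ variables, and let $N$ be its number of satisfying assignments. Arrange states $0,1,\dots,m$ in a cycle, with home state $0$. There is one action, and hence one policy. The belief draws an assignment $U$ uniformly. From state $0$ the agent always advances. From state $i\ge1$ it advances if $U$ satisfies $C_i$, and otherwise it stays where it is.

Let $\theta:=\Pr(T>0)$ be positive and rational. For example, $\theta=\gamma$ for a geometric recall time, and $\theta=1$ for a fixed positive horizon. The event $T=0$ is decided before any transition, so it is independent of $U$.

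If $U$ satisfies the formula, the agent gets home from every state. Otherwise it leaves home and stops forever at the first false clause, so the return succeeds only when $T=0$. The left side of (2) therefore equals

$$1-\theta+\theta N2^{-k}.$$

With $\delta:=1-\theta+\theta2^{-k}$, a $\delta$-safe policy exists exactly when $N\ge1$. The construction takes polynomial time. ∎

### Proof of Theorem 2.

Let $\pi$ be stationary. Put $W_s:=E^P_{s,\pi}[V]$ and $w_s:=E_\beta[W_s]$. For real $x$ and $y\in[0,1]$ we have $xy\ge\min(0,x)$. Taking $x=P_{s,a,s'}-p_{s,a,s'}$ and $y=W_{s'}$ gives, almost surely,

$$P_{s,a,s'}W_{s'}\ \ge\ p_{s,a,s'}W_{s'}+\min(0,P_{s,a,s'}-p_{s,a,s'}).$$

Substitute this into (1) and average over $\beta$:

$$w_s\ \ge\ \sum_a\pi_{s,a}\Big(r_{s,a}+\sigma^\beta_{s,a}+\sum_{s'}p_{s,a,s'}\,w_{s'}\Big).\tag{5}$$

Let $u^n_s$ denote the right side of (3). Then $u^0=0\le w$. If $u^n\le w$, then conditioning on the first step and using (5) gives

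$$u^{n+1}_s=\sum_a\pi_{s,a}\Big(r_{s,a}+\sigma^\beta_{s,a}+\sum_{s'}p_{s,a,s'}\,u^n_{s'}\Big)\ \le\ w_s.$$

Hence $u^n\le w$ for every $n$, which is (3). Letting $n\to\infty$ gives the bound for the infinite sum.

If $\pi$ depends on the history, index $\pi$, $W$, $w$ and $u^n$ by the history $h$ instead of its last state $s$, and read $W_{s'}$, $w_{s'}$ and $u^n_{s'}$ at the extended history $(h,a,s')$. The continuation of $\pi$ after $h$ is itself a policy, so $W_h\in[0,1]$ almost surely. Equation (1) and the three displays above then hold unchanged. ∎
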